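# On the Number of Coins Needed to Implement the Laplacian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Mironov's snapping mechanism releases a floating-point value of sensitivity 1 from $[-B,B]$ with privacy loss $1/\lambda+2^{-49}B/\lambda$. This guarantee requires $\lambda<B<2^{46}\lambda$, an exactly rounded logarithm, and an unbounded supply of fair coins.

We give a variant that reads a fixed number of coins and works for all $B\ge\lambda$. On fair coins, its privacy loss is at most $1/\lambda$ and its mean squared error is at most $(2+\delta)\lambda^2$, for any chosen $0<\delta\le1/2$. Its logarithm needs only $O(\log(1/\delta))$ bits of accuracy. It remains private, with a larger parameter, on coins from a Santha–Vazirani source.

We prove matching lower bounds. For fair coins, the optimal worst-case number of coins is $\log_2(B^3\lambda^{-2}\delta^{-3/2})\pm O(1)$ whenever $\delta\le2^{-12}$, $\lambda\ge1/\delta$ and $B\ge\lambda/\delta^2$. For biased coins, we determine the least error of a single $\epsilon$-differentially private release for every number of coins and all $\epsilon\le1\le B$, up to a factor that depends only on the bias.

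## 1 Introduction

Differential privacy [DMNS06] is usually proved for mechanisms that compute with real numbers and draw on unlimited perfect randomness. Mironov [Mir12] showed that the usual floating-point code for Laplacian noise is not private at all. His repair, the snapping mechanism, rounds the noisy value to a coarse grid. His main theorem bounds its privacy loss by $1/\lambda+2^{-49}B/\lambda$, where $\lambda$ is the noise scale and $B$ bounds the query.

Later work removed the second term for fair coins, either by exact sampling in unbounded time [CKS20, HDH+22] or by mixing in a uniform output [BV18, KLW25]. Dodis et al. [DLMV12] showed that biased coins can be tolerated when their number is unbounded. These results do not determine how many coins, fair or biased, a program needs in order to reach a given accuracy.

We answer this question for one real-valued query of sensitivity 1. Our *guarded snapping mechanism* (Theorem 3) strengthens Mironov's theorem. It has no additional privacy loss on fair coins and no upper limit on $B$. It accepts an inexact logarithm, reads a fixed number of coins, and tolerates bias. It is also optimal in two senses.

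**Fair coins** (Corollary 1). Let $\delta\le2^{-12}$, $\lambda\ge1/\delta$ and $B\ge\lambda/\delta^2$. The fewest coins with which a $1/\lambda$-differentially private mechanism can have mean squared error $(2+\delta)\lambda^2$ is

$$\log_2\frac{B^3}{\lambda^2\delta^{3/2}}\pm O(1).$$

For comparison, the ideal Laplacian mechanism has mean squared error $2\lambda^2$.

**Biased coins** (Corollary 2). Suppose an adversary may give each coin a bias of up to $\gamma<1$. Put $\alpha=\log_2\frac2{1+\gamma}$ and $L=\epsilon^{-1/\alpha}$. For $\epsilon\le1\le B$, the least root mean squared error of an $\epsilon$-differentially private mechanism with $r$ coins is

$$\Theta_\gamma\Big(\min\big\{B,\ L+B\,(L2^{-r})^{\alpha/(2+\alpha)}\big\}\Big).$$

The term $L$ is the error that Dodis et al. attain with unlimited coins. Our subject is the term that involves $r$.

The main new ingredient of the construction is a rule for unlikely outputs. It picks an output whose least significant bits match the coins, and it demands a longer match from more distant outputs. The rule keeps every output feasible, and probabilities on adjacent inputs comparable, however the coins are biased.

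Section 2 fixes the model and recalls the snapping mechanism. Section 3 proves the lower bounds. Section 4 builds our mechanism and instantiates it in double precision, and Section 5 shows that the bounds meet. Earlier work is discussed in Section 6.

## 2 Differential Privacy with Finitely Many Coins

A *mechanism with $r$ coins* is a measurable map $M\colon[-B,B]\times\{0,1\}^r\to\mathbb R$. Its first argument is the value of a query of sensitivity 1, clamped to $[-B,B]$. Inputs $x,x'$ are *adjacent* if $|x-x'|\le1$.

For $0\le\gamma<1$, write

$$p=\frac{1+\gamma}2,\qquad q=\frac{1-\gamma}2,\qquad \alpha=\log_2\frac1p\in(0,1].$$

A *$\gamma$-source* [SV86] is a distribution of coins in which every coin, conditioned on the earlier ones, takes each value with probability in $[q,p]$. Given all earlier coins, a block of $k$ coins thus takes any given value with probability in $[q^k,p^k]$. Conditioned on a prefix, the remaining coins again form a $\gamma$-source. Fair coins are a $\gamma$-source for every $\gamma$.

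The mechanism is *$\epsilon$-differentially private on a source* if, with coins drawn from that source,

$$\Pr[M(x)=y]\le e^\epsilon\Pr[M(x')=y]$$

for all adjacent $x,x'$ and all $y$. Its *error* is the supremum of $(\mathbb E(M(x)-x)^2)^{1/2}$ over the inputs and the sources under consideration.

### 2.1 The snapping mechanism

The mechanism of [Mir12] adds $\pm\lambda\ln U^*$ to $x$ in double precision, rounds to a multiple of the power of two $\Lambda\in[\lambda,2\lambda)$, and clamps to $[-B,B]$. Here $U^*$ is a uniform floating-point number whose exponent is drawn from a geometric distribution. Theorem 1 of [Mir12] gives $(1/\lambda+2^{-49}B/\lambda)$-differential privacy for $\lambda<B<2^{46}\lambda$, assuming an exactly rounded logarithm.

Rounding also costs accuracy. In exact arithmetic and without clamping, the mean squared error averaged over one period of the grid is $2\lambda^2+\Lambda^2/12>2.08\lambda^2$.

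## 3 The Cost of a Bounded Supply of Coins

An accurate mechanism needs many different outputs. Privacy forces each of them to be produced by many coin strings, even on distant inputs. If $r$ is small, these distant outputs dominate the error.

### 3.1 Steering a biased source

For $\{0,1\}$-valued functions, the next lemma is the known obstacle to condensing a $\gamma$-source [DRV12]. We need a signed form.

**Lemma 1.** *If $\phi\colon\{0,1\}^r\to\{-1,0,1\}$ has mean $\sigma\ge0$ on fair coins, then it has mean at least $\sigma^\alpha$ on some $\gamma$-source.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. The first coin splits the cube into halves on which $\phi$ has fair means $y\ge z$. Then $y\ge0$ and $\sigma^\alpha=p(y+z)^\alpha$. Give probability $p$ to the half with mean $y$. Continue inductively in each half of nonnegative mean, and with fair coins in a half of negative mean.

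If $z\ge0$, the resulting mean is at least $py^\alpha+qz^\alpha$. We may assume $y>0$. The convex function $v\mapsto(1+v^{1/\alpha})^\alpha$ equals $1$ at $0$ and $1/p$ at $1$, so it is at most $1+qv/p$ on $[0,1]$. Taking $v=(z/y)^\alpha$ gives $p(y+z)^\alpha\le py^\alpha+qz^\alpha$.

If $z<0$, the resulting mean is at least $py^\alpha-q|z|$. The derivative of $v^\alpha$ on $(0,1]$ is at least $\alpha$, so $y^\alpha-(y+z)^\alpha\ge\alpha|z|$. It remains to check $p\alpha\ge q$. This holds because $p\log_2(1/p)-(1-p)$ is concave and vanishes at $p=1/2$ and $p=1$. □

Call an output *variable* if the number of coin strings that produce it depends on the input.

**Lemma 2.** *Let $\epsilon\le1$, and let $M$ be $\epsilon$-differentially private on all $\gamma$-sources. On every input, every variable output is produced by at least $\nu=\frac1{12}(3\epsilon)^{-1/\alpha}$ coin strings.*

*Proof.* Some input at which the number of strings is minimal is adjacent to one at which it is larger. Call the two sets of strings $I'$ and $I$, so that $|I|>|I'|$. Every $\gamma$-source $\mu$ satisfies $\mu(I)\le e^\epsilon\mu(I')$. Prefixing all strings by a zero preserves this property, so we may assume $|I|\le2^{r-1}$.

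Choose $k$ with $2|I|\le2^k<4|I|$, and split the cube into blocks according to the first $r-k$ coins. The fair means of $1_I-1_{I'}$ on the blocks sum to at least $2^{-k}$. Hence some block has mean $\sigma\in[2^{-k},1/2]$. Let $\mu$ follow Lemma 1 inside that block and be fair elsewhere. In units of the probability of one block,

$$\mu(I)\le\tfrac32,\qquad \mu(I)-\mu(I')\ge\sigma^\alpha-\sigma+2^{-k}\ge\min\{p^k,\ \gamma/2+2^{-k}\}\ge p^k/2.$$

The second-to-last inequality uses concavity in $\sigma$. The last uses $p^k\le\gamma+(1-\gamma)2^{-k}$, which follows from convexity of $v^k$. Therefore

$$\epsilon\ge1-\mu(I')/\mu(I)\ge p^k/3\ge(4|I|)^{-\alpha}/3.$$

Privacy on fair coins now gives $|I'|\ge|I|/3\ge\nu$. □

### 3.2 Coins of any bias

**Theorem 1.** *Let $\epsilon\le1\le B$ and $L=\epsilon^{-1/\alpha}$. If a mechanism with $r$ coins is $\epsilon$-differentially private and has error at most $E$ on all $\gamma$-sources, then*

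$$E\ge\frac1{48}\min\Big\{B,\ L+B\,(L2^{-r})^{\alpha/(2+\alpha)}\Big\}.$$

*Proof.* We bound $E$ by each of the two terms separately.

On any $\gamma$-source, privacy bounds the statistical distance between the outputs on adjacent inputs by $\tanh(\epsilon/2)\le\epsilon/2$. Apply Lemma 1 to the difference of the indicators of an output event on the two inputs. It shows that on fair coins the distance is at most $(\epsilon/2)^{1/\alpha}\le1/(2L)$. For $k=\lfloor\min\{L,B\}\rfloor$, the outputs on $0$ and $k$ are then at distance at most $1/2$. One of them misses its input by at least $k/2$ with probability at least $1/4$. Thus $E\ge k/4\ge\frac18\min\{L,B\}$.

Now suppose $E\le B/4$. Consider the disjoint open intervals of radius $2E$ centered at $4Ei$, for integers $0\le i\le B/(4E)$. On fair coins, each has probability at least $3/4$ when the input is its center, by Markov's inequality. Each lies at distance at least $B/2\ge2E$ from $-B$, so it has probability at most $1/4$ on input $-B$. Hence each contains a variable output.

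By Lemma 2, at least $\nu B/(4E)$ coin strings send the input $-B$ into these intervals. Steering the source toward these strings with Lemma 1 gives

$$E^2\ge\frac{B^2}4\Big(\frac{\nu B\,2^{-r}}{4E}\Big)^\alpha,\qquad\text{and so}\qquad\Big(\frac EB\Big)^{2+\alpha}\ge\frac{(L2^{-r})^\alpha}{576}.\tag{1}$$

Thus either $E>B/4$ or $E\ge\frac1{24}B(L2^{-r})^{\alpha/(2+\alpha)}$. The theorem follows from this and the first bound. □

### 3.3 Fair coins and nearly ideal error

**Theorem 2.** *Let $0<\delta\le2^{-12}$, $\lambda\ge1/\delta$ and $B\ge\lambda/\delta^2$. Suppose a mechanism with $r$ fair coins is $1/\lambda$-differentially private and has mean squared error at most $(2+\delta)\lambda^2$ on every input. Then $2^r\ge2^{-12}B^3\lambda^{-2}\delta^{-3/2}$.*

*Proof.* We split the error on a uniform input $x\in[-B,B]$ into three parts. They are due to the spacing of the outputs, to privacy, and to distant outputs.

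Let $N$ be the number of variable outputs. If one of them has minimal count $n$, then $n+1\le e^{1/\lambda}n$. So each has probability at least $\lambda2^{-r-1}$ on every input.

Clamp the variable outputs to $[-B,B]$ and replace all other outputs by $0$. This preserves privacy and does not increase the average squared error. The resulting output $Y$ lies in a grid from $-B$ to $B$ with $K\le N+4B/\lambda$ gaps, to which we have added points so that every gap has length $\Delta_k\le\lambda$. Let $\theta_k$ be the midpoints of the gaps and $\hat x$ the grid point nearest to $x$. Telescoping gives, for almost all $x$,

$$(Y-x)^2=(\hat x-x)^2+\sum_k2\Delta_k|x-\theta_k|\cdot1[\theta_k\text{ separates }x\text{ from }Y].$$

Put $D=\lceil\lambda/\delta\rceil$, so that $D+\lambda/2\le2\delta B$. Call a summand *near* if $|x-\theta_k|\le D$ and *far* otherwise.

*Spacing.* The first term has mean $\frac1{2B}\sum_k\Delta_k^3/12\ge B^2/(3K^2)$.

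*Near summands.* Fix a midpoint $\theta$ with $|\theta|\le B-D$, and put $\beta=e^{-1/\lambda}$. For $z\in(0,1)$, let $v$ and $v'$ be the probabilities that $\theta$ separates the input from $Y$ on inputs $\theta+z$ and $\theta+z-1$. Privacy gives $v\ge\beta(1-v')$ and $v'\ge\beta(1-v)$, whence $v+v'\ge\beta$. Moving either input $i$ steps away from $\theta$ multiplies its probability by at least $\beta^i$. Therefore

$$\int_{\theta-D}^{\theta+D}|x-\theta|\Pr[\theta\text{ separates }x\text{ from }Y]\,dx\ge\sum_{i<D}i\beta^{i+1}\ge\beta\int_0^D(y-1)e^{-y/\lambda}dy\ge(1-4\delta)\lambda^2.$$

The last step uses $1/\lambda\le\delta$ and $(1+D/\lambda)e^{-D/\lambda}\le2\delta$. The gaps with such midpoints have total length at least $2B(1-2\delta)$. So the near summands contribute at least $(2-12\delta)\lambda^2$ on average.

*Far summands.* The first term and the near summands together telescope to at most $(D+\lambda/2)^2\le B^2/4$. The sum of the far ones is therefore at least $(Y-x)^2-B^2/4$, and it is nonnegative. For a fixed value of $Y$, its mean over $x$ is at least $B^2/3-B^2/4$. The variable outputs thus contribute at least $N\lambda2^{-r}B^2/24$.

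Adding the three parts, we find

$$\frac{B^2}{3K^2}+\frac{N\lambda2^{-r}B^2}{24}\le13\,\delta\lambda^2.$$

The first term gives $K\ge B/(7\lambda\sqrt\delta)$. Since $\delta\le2^{-12}$, it follows that $N\ge B/(13\lambda\sqrt\delta)$. The second term then gives $2^r\ge B^3/(4056\,\lambda^2\delta^{3/2})$. □

## 4 Defense

### 4.1 False starts

Two natural ways to bound the number of coins fall short. This discussion motivates the construction and is not used in the proofs.

**Cutting off the exponent.** A smallest value of $U^*$ puts a bound on the noise. IEEE doubles already impose one, since $U^*\ge2^{-1074}$ keeps the noise below $745\lambda$. For $\lambda=1$ and $B=1000$, the inputs $\pm B$ then have disjoint sets of outputs, which differential privacy forbids. For such parameters the theorem of [Mir12] has to be read with an unbounded exponent.

**Adding a uniform floor.** Balcer and Vadhan [BV18] occasionally output a uniform value, which hides the place where the noise is cut off. This works well for fair coins. A biased source, however, can push the probability of an $n$-bit uniform value down to $q^n$, while giving the string at the cutoff probability $p$ per coin. Compensating directly takes about $n\log q/\log p$ coins, where the lower bound allows only $n$.

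We keep the floor, but make the strings that lead to an output share a prefix with that output's part of the floor. The source then cannot suppress one without suppressing the other.

### 4.2 Dithering

Say that a mechanism on an interval of integers has *ratio* $K$ on a source if changing the input by 1 multiplies the probability of each output by at most $K$. From now on, integers are assembled from coins starting with the least significant bit.

**Lemma 3.** *Let $\Phi$ be defined on the integers of $[X_0,X_1]$. For integers $z\in[2^\ell X_0,2^\ell X_1]$, put $\Phi'(z)=\Phi(\lfloor(z+U)/2^\ell\rfloor)$, where $U$ consists of $\ell$ coins that come after those of $\Phi$.*

1. *If $\Phi$ has ratio $K$ on fair coins, then $\Phi'$ has ratio $1+(K-1)2^{-\ell}$ on fair coins.*
2. *If $\Phi$ has ratio $K$ on all $\gamma$-sources, then $\Phi'$ has ratio $1+Kp^\ell/q$ on all $\gamma$-sources.*

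*Proof.* The case $\ell=0$ is trivial. Two consecutive inputs lie in a common interval $[2^\ell X,2^\ell(X+1)]$. Fix an output, and let $P_0,P_1$ be its probabilities under $\Phi(X)$ and $\Phi(X+1)$.

On fair coins, its probability under $\Phi'$ interpolates linearly between $P_0$ and $P_1$ in $2^\ell$ steps. This proves the first claim.

On a $\gamma$-source, the two inputs are rounded differently for just one value of $U$. That value has probability at most $p^\ell$ given the coins of $\Phi$. So the two probabilities differ by at most $p^\ell\max\{P_0,P_1\}$. For each input, one value of the top bit of $U$ forces the rounding to the nearer endpoint. So each probability is at least $q\min\{P_0,P_1\}$. □

### 4.3 Matching the least significant bits

Fix $j,n\ge1$. The mechanism $\Gamma$ has inputs and outputs in $\{0,\dots,2^n-1\}$. It reads, in this order, $j$ coins, an $n$-bit integer $A$, a sign $S\in\{\pm1\}$ and a flag $F\in\{0,1\}$. Let $G\le j$ be the length of the initial run of zeros among the first $j$ coins. On input $X$, it forms a candidate as follows.

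1. If $G<j$, the candidate is $X+SG$.
2. If $G=j$ and $F=0$, the candidate is $A$.
3. If $G=j$ and $F=1$, the candidate is $X+S(j+k)$, where $k\in\{0,\dots,n\}$ is the largest number with $X+S(j+k)\equiv A\pmod{2^k}$.

The output is the candidate if it is in range, and $X$ otherwise.

**Lemma 4.** *Let $t=\lceil\log_2(4/\alpha)\rceil$. On every $\gamma$-source, $\Gamma$ has ratio $K_\gamma=\frac32q^{-t-3}$, and $\Pr[\Gamma(X)=y]\ge\frac23q^{t+2+|y-X|}$ for all $X,y$ in range. For fair coins, $t=2$ and $K_0=48$.*

*Proof.* Define the *address* of $y$ as $j$ zeros followed by the $n$ bits of $y$, least significant first. Let $C_d$ be the event that the first $\min\{d,j+n\}$ coins agree with this address. We show that for $d=|y-X|$,

$$\tfrac23q^{t+2}\Pr[C_d]\le\Pr[\Gamma(X)=y]\le\Pr[C_d].\tag{2}$$

Both claims follow, because $\Pr[C_0]=1$ and $q\Pr[C_d]\le\Pr[C_{d+1}]\le\Pr[C_d]$.

The upper bound is trivial for $d=0$. For $d>0$, each of the three rules can produce $y$ only on $C_d$.

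For the lower bound, condition on $C_d$. If $d<j$, rule 1 outputs $y$ when the next coin is 1 and the sign is right, which has probability at least $q^2$. Otherwise write $d=j+k$. If $k+t\ge n$, rule 2 outputs $y$ when at most $t$ further coins complete the address and $F=0$. This has probability at least $q^{t+1}$.

In the remaining case, condition further on $C_{d+t}$, at the cost of a factor $q^t$. Now $A\equiv y\pmod{2^{k+t}}$. Let $\sigma$ be the sign of $y-X$, and call $k'\in(k,n]$ a *rival* if

$$y+\sigma(k'-k)\equiv A\pmod{2^{k'}}.$$

For a rival, $k'-k$ is a positive multiple of $2^{\min\{k',k+t\}}$. Since $k'-k<2^{k'}$, we must have $k'=k+i2^{k+t}$ for some $i\ge1$. The congruence then prescribes $k'-k-t\ge i2^{t-1}$ further coins, so it holds with probability at most $p^{i2^{t-1}}\le4^{-i}$.

Summing over $i$, there is no rival with probability at least $2/3$. In that event rule 3 outputs $y$ when $S=\sigma$ and $F=1$, which has probability at least $q^2$. □

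Rule 3 needs no loop. Its condition says that $k=J\bmod2^k$, where $J=S(A-X)-j$. Let $2^i$ be the least power of two above $n$, and put $J'=J\bmod2^i$. A solution $k\ge i$ must equal $J'$, and the solutions $k<i$ depend only on $J'$. One test and one lookup in a table of at most $2n$ entries therefore find $k$.

### 4.4 Guarded snapping mechanism

Fix $B\ge\lambda>0$, an even integer $a\ge4$ and an integer $j\ge1$. The parameter $a$ controls the accuracy, and $j$ controls the probability of a very large error. Set

$$\begin{gathered}
h=2^{\lfloor\log_2\lambda\rfloor-a},\qquad s=\lambda/h\in[2^a,2^{a+1}),\qquad\tau=\lceil s\rceil+1,\qquad u=\min\{h,1\},\qquad2^\ell=h/u,\\
c=a+8,\qquad m=2^c,\qquad w=2^{a/2},\qquad g=a+20,\qquad b=5a+44,\qquad\zeta=2^{-2a-8}.
\end{gathered}$$

Let $R=\lceil B/h\rceil+\tau b$, and let $n$ be the least integer with $m(2^n-1)\ge2R$. Then $2^n\le B/\lambda+b$.

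The only inexact computation is a fixed, data-independent routine $T$ that satisfies

$$T(V)\ge0\quad\text{and}\quad|T(V)-\tau\ln(2^b/V)|\le\zeta\qquad\text{for }V\in\{1,\dots,2^b\}.\tag{3}$$

This calls for $O(a)$ bits of accuracy, whatever $\lambda$ and $B$ are. On input $x\in[-B,B]$, the mechanism proceeds as follows.

1. **Dither.** Form $U$ from the *last* $\ell$ coins, and let $X=\lfloor(\lfloor x/u\rfloor+2^\ell R+U)/2^\ell\rfloor$.
2. **Add noise.** If the first $g$ coins are not all zero, read a sign $S$ and a number $V\in\{1,\dots,2^b\}$ from the next $b+1$ coins. Let $Z=S\lfloor T(V)+\frac12\rfloor$ and $Y=X+Z$.
3. **Guard.** If they are all zero, continue instead with the coins of $\Gamma$, then a $c$-bit integer $W$, then a $c$-bit integer $U'$. Let $Y=\Psi(X)$, where
$$\Psi(X)=m\,\Gamma(\lfloor(X+U')/m\rfloor)+W.$$
4. **Snap.** Let $\mathrm{snap}(Y)=w\lfloor Y/w\rfloor+(w-1)/2$. Output $h(\mathrm{snap}(Y)-R)$, clamped to $[-B,B]$.

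The $a/2$ lowest bits of $W$ do not affect the output, so the program does not read them. In the analysis we imagine them supplied by fair coins, which turns a $\gamma$-source into a longer $\gamma$-source. The number of coins is therefore

$$r=g+\max\{j+n+3a/2+18,\ b+1\}+\ell.\tag{4}$$

The program performs at most one call to $T$, one table lookup, and a constant number of arithmetic and bit operations on $O(r)$-bit integers. We count finding the first nonzero bit as one operation.

**Theorem 3.** *Assume (3). The guarded snapping mechanism reads $r\le j+\log_2(B/\min\{\lambda,1\})+O(a)$ coins and has the following properties.*

1. *On fair coins, it is $1/\lambda$-differentially private, and its mean squared error is at most*
$$(2+2^{4-a})\lambda^2+2^{-a-18-j}B^2.$$
2. *For every $\gamma<1$ there is a constant $C=C(\gamma,a)\ge1$ such that, on every $\gamma$-source, it is $C\max\{\lambda^{-\alpha},\lambda^{-1}\}$-differentially private, and its mean squared error is at most $C\lambda^2+4\cdot2^{-\alpha j}B^2$.*

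*Proof.* The bound on $r$ follows from (4). For the rest, we first compare $Z$ with rounded Laplacian noise. We then show that the guard absorbs the discrepancy, which bounds the ratio of the map $X\mapsto Y$. Lemma 3 turns this ratio into privacy. The error is estimated last.

The following facts are immediate from the definitions:

$$\tau b\le X\le2R-\tau b,\qquad|X-R-x/h|\le1,\qquad|Z|\le\tau b-1.$$

In particular, $X$ is a valid input of $\Psi$, and $X+Z$ lies in its range $\{0,\dots,m2^n-1\}$. Put $\rho=\tau/(\tau-1)$. Since $s\le\tau-1\le2^{a+1}$, we have

$$1+128/m\le\rho\le1+1/s,\qquad\tau/m<1/120,\qquad24\zeta\le1/(2\tau^2).$$

Let $H$ be the distribution of $Z$ on fair coins. Let $Z^*$ be a Laplacian variable of scale $\tau$ rounded to the nearest integer, and let $H^*$ be its distribution.

**Lemma 5.** *For all integers $z,z'$ with $|z-z'|=1$,*

$$|H(z)-H^*(z)|\le8\zeta H^*(z)+2^{-b}\qquad\text{and}\qquad H(z')\le\rho H(z)+3\cdot2^{-b}.$$

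*Proof of Lemma 5.* For $k\ge1$, let $\pi_k=\Pr[|Z^*|\ge k]=e^{-(k-1/2)/\tau}$. By (3),

$$e^{-\zeta/\tau}\pi_k-2^{-b}\le\Pr[|Z|\ge k]\le e^{\zeta/\tau}\pi_k.$$

Taking differences shows that $|H(\pm k)-H^*(\pm k)|\le(2\zeta/\tau)\pi_k+2^{-b}$. The same bound holds at $0$ if we put $\pi_0=1$. Since $H^*(\pm k)\ge\pi_k/(4\tau)$ for all $k\ge0$, the first claim follows.

For the second, $H^*(z')\le e^{1/\tau}H^*(z)$ and

$$\frac{1+8\zeta}{1-8\zeta}\,e^{1/\tau}\le e^{24\zeta+1/\tau}\le e^{1/\tau+1/(2\tau^2)}\le\rho.$$

Applying the first claim twice gives $H(z')\le\rho(H(z)+2^{-b})+2^{-b}$, and $\rho\le2$. □

**Lemma 6.** *The map $X\mapsto Y$ has ratio $\rho$ on fair coins. On all $\gamma$-sources, it has a ratio $K'$ that depends only on $\gamma$ and $a$.*

*Proof of Lemma 6.* Let $\omega\ge q^g$ be the probability that the guard is used. Let $Q(y\mid X)$ be the distribution of $\Psi(X)$ conditioned on this event.

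Appending $W$ to the output of $\Gamma$ leaves its ratio unchanged on fair coins, and multiplies it by at most $q^{-c}$ on a $\gamma$-source. By Lemmas 3 and 4, $Q$ has ratio $1+47/m$ on fair coins and $1+K_\gamma q^{-c-1}$ in general. Requiring $U'=0$ and the right value of $W$, we also obtain from Lemma 4

$$Q(y\mid X)\ge\tfrac23\,q^{\,t+3+2c+|y-X|/m}.\tag{5}$$

Let $|X-X'|=1$. If step 2 cannot produce $y$ from $X'$, then $\Pr[Y=y\mid X']=\omega Q(y\mid X')$, and the ratio of $Q$ suffices. Otherwise $|y-X|\le\tau b$, and so $|y-X|/m\le b/120$.

On a $\gamma$-source, (5) then bounds $\Pr[Y=y\mid X]\ge\omega Q(y\mid X)$ from below by a positive constant depending only on $\gamma$ and $a$. This gives the ratio $K'$.

On fair coins, (5) gives $Q(y\mid X)\ge2^{-b/120}/(48m^2)$. Consequently

$$\omega\big(\rho\,Q(y\mid X)-Q(y\mid X')\big)\ge2^{-g}\,\frac{81}m\,Q(y\mid X)\ge2^{-4a-44-b/120}\ge4\cdot2^{-b}.$$

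By Lemma 5, the contribution of step 2 to $\Pr[Y=y\mid X']-\rho\Pr[Y=y\mid X]$ is at most $3\cdot2^{-b}$. The whole difference is therefore negative. □

*Privacy.* Step 4 is post-processing. If $h\ge1$, then $u=1$ and $2^\ell=h$, and adjacent inputs change $\lfloor x\rfloor$ by at most 1. By Lemma 3, the privacy loss is at most $(\rho-1)/h\le1/\lambda$ on fair coins. On a $\gamma$-source it is at most $K'h^{-\alpha}/q\le2^{a+1}K'\lambda^{-\alpha}/q$.

If $h<1$, then $\ell=0$, and adjacent inputs change $X$ by at most $1/h$. The loss is at most $(\ln\rho)/h\le1/\lambda$ on fair coins. On a $\gamma$-source it is at most $(\ln K')/h\le2^{a+1}(\ln K')/\lambda$.

*Error.* Clamping only reduces the error. There are three cases.

- If the first $g+j$ coins are all zero, the error is at most $2B$. This contributes at most $4p^{g+j}B^2$ to the mean squared error.
- If the guard is used and $G<j$, the error is at most $hm(G+2)$.
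- If step 2 is used, the error is at most $h(\tau b+w)$.

Since $h\le\lambda$, and $G\ge i$ has probability at most $p^i$ given that the guard is used, the second part of the theorem follows.

For fair coins we need finer estimates of the last two cases, which we state in units of $h^2$. The second case contributes at most

$$2^{-g}m^2\sum_{i\ge0}2^{-i-1}(i+2)^2=11\cdot2^{-g}m^2\le2^{-a}s^2.$$

In the third case, condition on $X$. The error before clamping is $h(Z+\eta(X+Z)+\xi)$, where $|\xi|\le1$ and $\eta(y)=\mathrm{snap}(y)-y$.

The function $\eta$ has period $w$ and absolute value at most $w/2$, and its partial sums from the start of a period lie in $[0,w^2/8]$. The sequence $zH^*(z)=ze^{-|z|/\tau}\sinh\frac1{2\tau}$ is odd, unimodal for $z\ge0$, and bounded by $1/4$, so its total variation is at most 1. Summation by parts gives $|\mathbb E[Z^*\eta(X+Z^*)]|\le w^2/8$. Since $\mathbb EZ^*=0$,

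$$\mathbb E\big(Z^*+\eta(X+Z^*)+\xi\big)^2\le\big(2\tau^2+\tau+\tfrac14\big)+\tfrac{w^2}4+\big(\tfrac w2+1\big)^2\le2s^2+11s.$$

Here we used $\tau\le s+2$ and $16\le w^2\le s$. By Lemma 5, replacing $Z^*$ with $Z$ adds at most

$$8\zeta(2s^2+11s)+8(\tau b)^32^{-b}<2.$$

The last two cases thus contribute at most $2s^2+12s+2^{-a}s^2\le(2+2^{4-a})s^2$. Multiplying by $h^2$ completes the proof. □

### 4.5 Double precision

Take $a=10$ and $j=70$, and consider the range $\lambda\le B\le2^{46}\lambda$, which contains that of [Mir12]. Then $b=94$, $\tau\le2049$, $n\le41$ and $\zeta=2^{-28}$.

Compute $T(V)$ by rounding $V2^{-94}$ to a double, calling the library logarithm, and multiplying the absolute value by $\tau$. The exact value is below $1.02\cdot2^{17}$. So (3) holds whenever the logarithm has relative error at most $2^{-46}$, which allows 64 units in the last place.

On fair coins, Theorem 3 bounds the mean squared error by $(2+2^{-5})\lambda^2$. Converting the output to a double is post-processing. Barring underflow, it moves the output by at most $2^{-7}\lambda$. We obtain the following comparison.

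| | Snapping [Mir12] | Guarded snapping |
|---|---|---|
| Privacy loss on fair coins | $1/\lambda+2^{-49}B/\lambda$ | $1/\lambda$ |
| Mean squared error | above $2.08\lambda^2$ (Section 2.1) | below $2.06\lambda^2$ |
| Logarithm | exactly rounded | relative error $2^{-46}$ |
| Coins | unbounded | at most $174+\max\{0,\lfloor\log_2\lambda\rfloor-10\}$ |

Three 64-bit words of randomness thus suffice for all $\lambda<2^{29}$. In the other direction, for $\lambda=1$ and $B=2^{46}$, inequality (1) shows that every $1$-differentially private mechanism with error at most 2 needs at least 126 fair coins.

## 5 Optimality

**Corollary 1.** *Let $0<\delta\le2^{-12}$, $\lambda\ge1/\delta$ and $B\ge\lambda/\delta^2$. The least number of fair coins for a $1/\lambda$-differentially private mechanism with mean squared error at most $(2+\delta)\lambda^2$ is $\log_2(B^3\lambda^{-2}\delta^{-3/2})\pm O(1)$, where the constant is absolute.*

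*Proof.* The lower bound is Theorem 2. For the upper bound, let $a$ be the least even integer with $2^{5-a}\le\delta$, and let $j=\lceil2\log_2(B/\lambda)\rceil$. Theorem 3 gives the required privacy and error.

We have $a=\log_2(1/\delta)+O(1)$. The hypotheses on $\lambda$ and $B$ therefore give

$$\ell\le\log_2\lambda-a+O(1),\qquad n\le\log_2(B/\lambda)+O(1),\qquad b\le3\log_2(B/\lambda)+O(1).$$

By (4), $r\le3\log_2(B/\lambda)+\log_2\lambda+3a/2+O(1)$. □

**Corollary 2.** *Let $0\le\gamma<1$, $\epsilon\le1\le B$ and $L=\epsilon^{-1/\alpha}$. Among mechanisms with $r$ coins that are $\epsilon$-differentially private on all $\gamma$-sources, the least error on these sources is*

$$\Theta_\gamma\Big(\min\big\{B,\ L+B\,(L2^{-r})^{\alpha/(2+\alpha)}\big\}\Big).$$

*Proof.* The lower bound is Theorem 1. Always answering $0$ gives error $B$. It remains to attain error $O_\gamma(L+B\theta^\alpha)$, where $\theta=(L2^{-r})^{1/(2+\alpha)}$, and we may assume $\theta<1$.

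Use Theorem 3 with $a=4$ and $\lambda=C^{1/\alpha}L\ge1$, so that the privacy loss is at most $\epsilon$. On a range $B'\ge\lambda$, the mechanism reads at most $j+\log_2B'+r_0$ coins, where $r_0$ is an absolute constant. Choose

$$j=\lceil2\log_2(1/\theta)\rceil,\qquad\Delta=\max\{1,\ 2^{j+r_0-r}B\}.$$

Then $\Delta L\le L+2^{r_0+1}B\theta^\alpha$. If $B/\Delta<\lambda$, answering $0$ has error $B<\Delta\lambda$, which suffices.

Otherwise, run the mechanism on $x/\Delta$ with range $B/\Delta$, and multiply its output by $\Delta$. Adjacent inputs remain adjacent, and at most $r$ coins are read. The error is at most $\sqrt C\,\Delta\lambda+2B\theta^\alpha$. □

In particular, once $B/L$ is large enough, reaching error $O_\gamma(L)$ takes

$$\log_2L+(1+2/\alpha)\log_2(B/L)\pm O_\gamma(1)$$

coins.

## 6 Related Work

**Finite precision.** Gazeau, Miller and Palamidessi [GMP13] bound the additional privacy loss of more general finite-precision implementations. Susag and Hsu [SH26] verify a half-precision version of snapping mechanically. Exact discrete sampling [CKS20] and interval refining [HDH+22] incur no additional loss, but have no worst-case bound on the number of coins.

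The closest work for fair coins is that of Balcer and Vadhan [BV18], who obtain pure privacy in bounded time. Kerschbaum, Lee and Wu [KLW25] reduce the time per sample to a constant, using a table whose size grows linearly in $1/\epsilon$. The absence of additional privacy loss with boundedly many fair coins is therefore not new in itself. Lemma 6 uses Balcer and Vadhan's idea of absorbing sampling errors in a rarely used branch. Our additions are a branch that withstands bias, the optimal number of coins, and the lower bounds that establish this optimality.

**Imperfect randomness.** Dodis, López-Alt, Mironov and Vadhan [DLMV12] showed that a rounded Laplacian mechanism is private on $\gamma$-sources, with error of order $\epsilon^{-1/\alpha}$ and unboundedly many coins. Their principle of consistent sampling, that adjacent inputs should send nearly the same coin strings to each output, underlies Lemma 3. Dodis and Yao [DY15] prove impossibility results for less structured sources. The induction over the tree of coins in Lemma 1 follows [SV86, DRV12, BEG17]. Randomized rounding before adding integer noise is a standard device; see, for example, [BBGN20].

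**Randomness and optimal noise.** Canonne, Su and Vadhan [CSV25] and subsequent papers [GKKM26, KP26] study how few coins suffice, in expectation, to answer many queries. We count coins in the worst case, where the range of even one query matters. The bound on the near summands in Theorem 2 is in the spirit of the optimality of geometric noise [GRS09]. For a fixed $\lambda$, staircase noise [GV16] has variance below $2\lambda^2$, and we do not claim that our leading constant is optimal in that regime.

## 7 Conclusions

The snapping mechanism can be made to run on a fixed number of coins and an inexact logarithm, with no additional privacy loss on fair coins and with a guarantee that survives bias. For a single query, the number of coins it needs is optimal up to an additive constant in the regimes of Section 5. The price is a small probability of a very large error, which Lemma 2 shows that any accurate mechanism with boundedly many coins must pay.

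Our guarantee for biased coins concerns one release. We make no claim about several releases that draw on the same biased source. The corresponding tradeoff for many queries, and the best dependence of the constants on $\gamma$, are not settled here.
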